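\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it proof}\ }{\hfill$\square$\par\medskip}

\title{Adjusting Graph-aware Measures for Chance:\\ A baseline for the closure of random edges on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-aware measures compare two partitions of a graph through their overlap, the number of edges internal to both. Poulin and Th\'eberge left open the estimation of the overlap that arises by chance. We solve this problem for their random model in which the parts are the components of uniformly sampled edges. On every simple graph with $m$ edges, with high probability and for all sample sizes at once, the overlap with a fixed partition follows a deterministic function of the number of internal edges. Up to logarithmic factors, the error is $m^{3/4}$ in general and $m^{1/2}$ for bounded degrees, and both exponents are optimal. The function can be computed to this accuracy in near-linear time. We also extend the concentration of the Good--Turing missing mass to connectivity: for $k$ independent edges drawn from any distribution on any finite graph, the mass of the edges inside their components has Gaussian tails at scale $k^{-1/2}$, up to logarithmic factors in $k$.
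\end{abstract}

\section{Introduction}

Graph clustering algorithms are usually ranked by the similarity between their output and a ground truth partition. Such a score can only be interpreted once we know what a random partition would have scored. For set partitions, this baseline has a closed form, which leads to the Adjusted Rand Index \cite{HA} and the Adjusted Mutual Information \cite{VEB}.

Poulin and Th\'eberge \cite{PT} introduced {\it graph-aware} measures, which count edges instead of pairs of vertices. They adjusted these measures with an approximation that ignores the topology of the graph. To test it, they sampled edges uniformly and took the connected components as a random partition. The approximation failed on graphs with communities, and they left the estimation of the true baseline as an open question. It is not clear in advance that a typical value even exists: one sampled edge can merge two large parts and change the status of a constant fraction of all edges, and the sample may sit at a percolation threshold.

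In this paper, we answer the question for this random model on all simple graphs. We prove that the overlap between a fixed partition and the random one follows a deterministic curve, with an error that is optimal in the worst case up to logarithmic factors. One run of the random process recovers the whole curve. The underlying results concern percolation on an arbitrary finite graph, with no assumption of symmetry, expansion or distance from criticality. They say that the events ``the endpoints of $e$ are connected'', although strongly dependent, obey variance and tail bounds within logarithmic factors of those for an independent sample of the same size.

Section~\ref{sec:notation} fixes the notation and the random model, and Section~\ref{sec:prior} reviews earlier work. The concentration results and the baseline are established in Section~\ref{sec:main}. In Section~\ref{sec:use}, we adjust the measures, determine when the earlier approximation is valid, and prove lower bounds.

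\section{Notation}
\label{sec:notation}

Let $G=(V,E)$ be a finite undirected graph with $V=\{1,\dots,n\}$ and $m=|E|\ge2$. Graphs are simple unless they are called multigraphs, in which case loops and parallel edges are allowed. A partition of $V$ is {\it connected} if each part induces a connected subgraph. For a partition $\A$, the vector $b_\A\in\{0,1\}^E$ indicates the {\it internal} edges, whose endpoints share a part. As in \cite{PT}, $|b_\A|$ is their number, and $|b_\A\cdot b_\B|$ is the number of edges internal to both $\A$ and $\B$. We call the latter the {\it overlap}. The {\it closure}, or class representative, of $b\in\{0,1\}^E$ is $\overline b=b_\B$, where $\B$ consists of the components of $(V,b^{-1}(1))$.

\begin{definition}
Order $E$ uniformly at random, and let $\B_k$ be the partition of $V$ into the components formed by the first $k$ edges. The sequence $\B_0,\dots,\B_m$ is the {\it closure process} of $G$.
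\end{definition}

For each $k$, the partition $\B_k$ is the output of Generation Process 2 of \cite{PT}.

Let $d=d(G)$ be the least integer such that $G$ has an orientation with all out-degrees at most $d$. It is at most the maximum degree, and it is bounded on planar graphs. Orienting each edge toward an endpoint of larger degree shows that $d\le\sqrt{2m}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and
$$\ell(x)=\log(x+16)\,\big(\log\log(x+16)\big)^2 .$$

\section{Existing adjustments and concentration results}
\label{sec:prior}

The graph-aware measures of \cite{PT} are functions of $|b_\A|$, $|b_\B|$ and the overlap. Their adjustment rests on the {\it product approximation}
\begin{equation}\label{eq:product}
\E\big[\,|b_\A\cdot b_\B| \;\big|\; |b_\B|=y\,\big]\approx \frac{|b_\A|\,y}{m}.
\end{equation}
The open question of \cite{PT} asks for a good estimate of the left side, given $G$ and $\A$. For set partitions, the role of the random model is studied in \cite{GA}, and constant baselines in \cite{GTP}. Further graph-aware distances are constructed in \cite{BSM}.

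When $G$ is a star, the internal edges are just the sampled ones, and the mass of the other edges is the Good--Turing {\it missing mass}. For $k$ independent draws from any distribution, it has Gaussian tails at scale $k^{-1/2}$ \cite{MS,MO,BK}. Chatterjee, Diaconis and Holmes \cite{CDH} estimate the mass of more general random sets by leaving one sample out, and they point out that this does not imply concentration. Indeed, concentration fails for general closure operators. For example, $k$ uniform vectors of $\mathbb F_2^k$ span the whole space with probability between $0.28$ and $0.5$, and otherwise they span at most half of it.

For general graphs, the sampling lemma of Karger, Klein and Tarjan \cite{KKT} bounds the number of non-internal edges from above, without locating it. Aldous \cite{Ald} proves weak concentration of the time at which a giant component emerges. El\c{c}i, Weigel and Fytas \cite{EWF} give exact identities for the closely related number of bridges, and study its variance on lattices by simulation and conformal field theory.

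Our method is closest to the two-arm estimate of Aizenman, Kesten and Newman \cite{AKN} and to Hutchcroft's two-ghost inequality \cite{Hut}. These bound the probability that one edge separates two large clusters. In Lemma~\ref{lem:bundle}, the statistic $h$, its exploration martingale and its redistribution over the edges of a cluster come from these works. We combine them with a second exploration to bound a quadratic form, uniformly over all weighted multigraphs. This uniformity lets us apply the bound after any number of contractions, which leads to nearly optimal fluctuations.

\section{Concentration of graph-aware measures}
\label{sec:main}

We work in continuous time. Let $G$ be a multigraph with rates $w_e>0$, and let $W=\sum_e w_e$. Each edge $e$ {\it rings} at the times of an independent Poisson process $\xi_e(t)$ of rate $w_e$, and is {\it open} once it has rung. Let $\B(t)$ be the partition into open components, and let $\F_t$ be the history up to time $t$. For $f,g\in\mathbb R^E$, put $\ip fg=\sum_e w_ef_eg_e$, $\|f\|^2=\ip ff$ and
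$$S_f(t)=\ip{f}{b_{\B(t)}},\qquad M_f(t)=\E S_f(t).$$
We drop the subscript when $f=\1=(1,\dots,1)$.

\subsection{Edges between pairs of parts}

\begin{definition}
A {\it bundle} of a partition $\B$ is the set $\Gamma$ of all edges between two distinct adjacent parts. Write $f[\Gamma]=\sum_{e\in\Gamma}w_ef_e$. The operator $Q_\B$ is given by $(Q_\B f)(e)=f[\Gamma]$ if $e$ lies in the bundle $\Gamma$, and $(Q_\B f)(e)=0$ if $e$ is internal.
\end{definition}

Opening an edge makes its whole bundle internal, so $(Q_\B f)(e)$ is the increase of $S_f$ caused by opening $e$. We have $\ip{g}{Q_\B f}=\sum_\Gamma g[\Gamma]f[\Gamma]$. Hence $Q_\B$ is self-adjoint and positive semidefinite, with nonnegative entries and norm at most $W$. Summing over the edge that rings next gives
\begin{equation}\label{eq:slope}
M'(t)=\E\ip{\1}{Q_{\B(t)}\1}.
\end{equation}
Define the nondecreasing function $L(x)=22+16\log\lceil\log_2\max(x,2)\rceil$.

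\begin{lemma}\label{lem:bundle}
For every multigraph, all rates, all $t>0$ and all $f\in\mathbb R^E$,
$$\E\ip{f}{Q_{\B(t)}f}\le \frac{L(tW)}{t}\,\|f\|^2 .$$
\end{lemma}

\begin{proof}
Multiplying the rates by $t$, we may take $t=1$. Replacing $f$ by $|f|$ and normalizing, we may take $f\ge0$ and $\|f\|=1$. The variables $X_e=f_e(w_e-\xi_e(1))$ are independent and centered, with variances $w_ef_e^2$. For a part $K$, let $T(K)$ be the set of edges with an endpoint in $K$, and put
$$h(K)=\sum_{e\in T(K)}X_e,\qquad U(K)=\sum_{e\in T(K)}w_ef_e^2\le1 .$$
To {\it explore from a vertex} $x$ means to reveal $\xi_e(1)$, one edge at a time according to a fixed rule, for the unrevealed edges that touch a vertex already known to be connected to $x$, until none remain.

\smallskip\noindent{\it Step 1: exploring the parts in turn.}
List the parts $K_1,K_2,\dots$ by their least vertices, and explore from these vertices in order. Stage $i$ reveals the set $T_i=T(K_i)\setminus\bigcup_{j<i}T(K_j)$. Put $g_i=\sum_{e\in T_i}X_e$, with $g_i=0$ if there is no stage $i$. The next edge to be revealed, and the stage it belongs to, are determined by the values already seen. Thus each $g_i$ is a sum of martingale differences. Since the sets $T_i$ partition $E$,
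$$\E\sum_i g_i^2=\E\sum_i\sum_{e\in T_i}w_ef_e^2=1 .$$
An edge between two distinct parts has not rung, so $X_e=w_ef_e$ for such an edge. Therefore $h(K_i)-g_i$ is the sum of the numbers $f[\Gamma]\ge0$ over the bundles joining $K_i$ to earlier parts. Each bundle occurs for exactly one $i$. With $h_+=\max(h,0)$, we have $0\le h(K_i)-g_i\le h_+(K_i)+|g_i|$, and so
\begin{equation}\label{eq:step1}
\E\sum_\Gamma f[\Gamma]^2\le\E\sum_i\big(h(K_i)-g_i\big)^2\le 2+2\,\E\sum_K h_+(K)^2 .
\end{equation}

\smallskip\noindent{\it Step 2: exploring one part first.}
Let $N=\max(W,2)$ and $J=\lceil\log_2N\rceil$. Since $X_e\le w_ef_e$, Cauchy--Schwarz gives $h_+(K)^2\le U(K)\sum_{e\in T(K)}w_e$. Every edge touches at most two parts, so the parts with $U(K)\le1/N$ contribute at most $2$ to $\sum_Kh_+(K)^2$.

Put $Z(K)=h_+(K)^2/U(K)$ if $U(K)>1/N$, and $Z(K)=0$ otherwise. Writing $K(x)$ for the part containing $x$, the remaining parts contribute
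\begin{equation}\label{eq:transport}
\sum_KU(K)Z(K)\le\sum_{e=(x,x')}w_ef_e^2\,\big(Z(K(x))+Z(K(x'))\big).
\end{equation}
Fix $x$, and explore from $x$ with nothing revealed beforehand. This reveals exactly $T(K(x))$. For $\lambda\ge0$,
$$\E \exp(\lambda X_e)=\exp\big(w_e(\exp(-\lambda f_e)-1+\lambda f_e)\big)\le \exp(\lambda^2w_ef_e^2/2).$$
Optional stopping gives $\E\exp(\lambda h-\lambda^2U/2)\le1$, where $h$ and $U$ are evaluated at $K(x)$. Taking $\lambda=a/v$ yields $\Prob(h\ge a,\,U\le v)\le\exp(-a^2/(2v))$ for $a,v>0$.

The intervals $(v/2,v]$ with $v=1,\frac12,\dots,2^{1-J}$ cover $(1/N,1]$. Using $a=\sqrt{zv/2}$ on each of them, we get $\Prob(Z(K(x))\ge z)\le J\exp(-z/4)$ for $z>0$. Hence $\E Z(K(x))\le4+4\log J$. By \eqref{eq:transport}, $\E\sum_Kh_+(K)^2\le10+8\log J$, and \eqref{eq:step1} completes the proof.
\end{proof}

A single bundle may be very large. The lemma shows that large bundles are rare enough for the mean of $Q_{\B(t)}$ to have small norm, whatever the graph.

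\subsection{Variance of the closure}

For $0\le s<u$, let $H_{s,u}=\E[Q_{\B(u)}\mid\F_s]$. This operator is a function of $s$, $u$ and $\B(s)$, and we write $H_{s-,u}$ for its value at the left limit $\B(s-)$. The next lemma, proved in Appendix~\ref{app:mart}, identifies $(H_{s,u}f)(e)$ as the expected effect on $S_f(u)$ of a ring of $e$ at time $s$.

\begin{lemma}\label{lem:mart}
For $0\le s<u$ and $f\in\mathbb R^E$, the following hold.
\begin{itemize}
\item[(i)] $H_{s,u}$ is self-adjoint and positive semidefinite, has nonnegative entries, and has norm at most $\min\{W,\,L(uW)/(u-s)\}$.
\item[(ii)] $(H_{s,u}\1)(e)=\frac{\partial}{\partial u}\Prob\big(b_{\B(u)}(e)=1\mid\F_s\big)$.
\item[(iii)] For $0\le r\le u$,
$$\E[S_f(u)\mid\F_r]-M_f(u)=\sum_e\int_0^r(H_{s-,u}f)(e)\,\big(d\xi_e(s)-w_e\,ds\big).$$
This martingale has predictable quadratic variation $\int_0^r\|H_{s,u}f\|^2ds$.
\end{itemize}
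\end{lemma}

In particular,
\begin{equation}\label{eq:var}
\Var S_f(t)=\int_0^t\E\|H_{s,t}f\|^2\,ds .
\end{equation}
We will also use the inequality $\|Hf\|^2\le\|H\|\ip f{Hf}$, valid for positive semidefinite $H$.

\begin{theorem}\label{thm:var}
Let $G$ be a multigraph, and let $b\in\{0,1\}^E$ have independent entries with $\Prob(b(e)=1)=p_e>0$. Then, for all $a\in\mathbb R^E$,
$$\Var\Big(\sum_ea_e\overline b(e)\Big)\le C\,\ell(m)\sum_e\frac{a_e^2}{p_e}.$$
\end{theorem}

\begin{proof}
First suppose that $p_e\le1-m^{-2}$ for all $e$. Take $w_e=-\log(1-p_e)\ge p_e$ and $f_e=a_e/w_e$. The sum has the law of $S_f(1)$, with $W\le2m\log m\le m^2$ and $\|f\|^2\le\sum a_e^2/p_e$. Let $L=L(m^2)$. By Lemma~\ref{lem:bundle}, $\E\ip f{H_{s,1}f}=\E\ip f{Q_{\B(1)}f}\le L\|f\|^2$ for every $s$. Thus \eqref{eq:var} and Lemma~\ref{lem:mart}(i) give
$$\Var S_f(1)\le L\|f\|^2\int_0^1\min\Big\{m^2,\frac L{1-s}\Big\}ds\le L\,(1+2L\log m)\,\|f\|^2 ,$$
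as required.

In general, replace $p_e$ by $\min(p_e,1-m^{-2})\ge\frac34p_e$. The two vectors can be coupled to differ with probability at most $1/m$, and the two sums never differ by more than $(m\sum a_e^2)^{1/2}$. The standard deviation therefore changes by at most $(\sum a_e^2)^{1/2}$.
\end{proof}

This result is not restricted to a null model. Suppose that a classifier labels the edges independently, with all $p_e$ bounded below, and that we take the closure of its output. Then the overlap with any ground truth has standard deviation $O(\sqrt{m\,\ell(m)})$.

\subsection{Gaussian tails}

For tail bounds, the quadratic variation must be controlled with high probability, and not only in expectation. We average $S_f$ over short time windows. The quadratic variation for one window is then bounded in terms of the martingales of the two neighboring windows, so all windows can be controlled together.

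We use Freedman's inequality \cite{Fre} in continuous time \cite{vdG}. If a right-continuous martingale $Z$ starts at $0$, has jumps of absolute value at most $j$, and has predictable quadratic variation at most $v$, then
\begin{equation}\label{eq:freedman}
\Prob\big(\sup_s|Z(s)|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(v+jx)}\Big).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $t\ge0$, $\kappa>0$ and $t^*=t+3W/\kappa$. Suppose that $M'(u)\le\kappa$ for all $u>0$ with $|u-t|\le3W/\kappa$. Then, for $f\in[0,1]^E$ and $0<D\le W$,
$$\Prob\big(|S_f(t)-M_f(t)|>3D\big)\le10\exp\Big(-\frac{D^2}{13\kappa\Lambda}\Big),\quad\text{where }\Lambda=2+L(t^*W)\log\frac{t^*\kappa}{D}.$$
\end{lemma}

\begin{proof}
Put $L=L(t^*W)$, $\delta=D/\kappa$, $\rho=W/D\ge1$ and $\eta=\exp(-D^2/(13\kappa\Lambda))$. We may assume that $\eta\le\frac12$. Set $\B(u)=\B(0)$ for $u<0$. For $i\in\mathbb Z$, let $t_i=t+i\delta$ and $I_i=[t_i,t_{i+1}]$, and define
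$$Y_i^f=\frac1\delta\int_{I_i}S_f(u)\,du,\qquad Z_i^f(s)=\E[Y_i^f\mid\F_s]-\E Y_i^f,$$
$$\overline H_{i,s}=\frac1\delta\int_{I_i\cap(s,\infty)}H_{s,u}\,du .$$
We omit the superscript when $f=\1$. Averaging Lemma~\ref{lem:mart}(iii) over $u$ shows that $Z_i^f$ jumps by $(\overline H_{i,s-}f)(e)$ when $e$ rings at time $s$. Its predictable quadratic variation grows at rate $\|\overline H_{i,s}f\|^2$.

\smallskip\noindent{\it Step 1: one window.}
Let $|i|\le\rho$, so that $I_{i-1}\cup I_i\cup I_{i+1}$ lies within $3\rho\delta=3W/\kappa$ of $t$. By Lemma~\ref{lem:mart}(ii), $\delta(\overline H_{i,s}\1)(e)$ is the conditional probability that $e$ becomes internal during $I_i\cap(s,\infty)$. Hence, entrywise,
\begin{equation}\label{eq:jump}
0\le\overline H_{i,s}f\le\overline H_{i,s}\1\le1/\delta .
\end{equation}
Since $S$ is nondecreasing, the same interpretation gives
\begin{equation}\label{eq:neighbors}
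\delta\ip\1{\overline H_{i,s}\1}\le\E[S(t_{i+1})-S(t_i)\mid\F_s]\le\E[Y_{i+1}-Y_{i-1}\mid\F_s].
\end{equation}
Let $\theta_i(s)$ equal $L/(t_i-s)$ for $s<t_i-\delta$, equal $1/\delta$ for $t_i-\delta\le s\le t_{i+1}$, and vanish afterward. We use the norm bound of Lemma~\ref{lem:mart}(i) in the first range and \eqref{eq:jump} in the second. In the third range, $\overline H_{i,s}=0$. This gives
\begin{equation}\label{eq:rate}
\|\overline H_{i,s}f\|^2\le\|\overline H_{i,s}\1\|^2\le\theta_i(s)\ip\1{\overline H_{i,s}\1},\qquad\int_0^\infty\theta_i(s)\,ds\le\Lambda .
\end{equation}

\smallskip\noindent{\it Step 2: all windows together.}
Put $x_i=(1+|i|)D$ and
$$\sigma=\inf\{s\ge0:\ |Z_i(s)|>x_i\text{ for some }i\in\mathbb Z\}.$$
Since $|Z_i|\le W=\rho D$, only indices with $|i|\le\rho$ can cause this stopping. For these indices, the slope hypothesis gives $\E(Y_{i+1}-Y_{i-1})\le2D$. Before time $\sigma$, the right side of \eqref{eq:neighbors} is therefore at most $2D+x_{i+1}+x_{i-1}\le6x_i$.

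By \eqref{eq:rate}, the martingale $Z_i^f$ stopped at $\sigma$ has predictable quadratic variation at most $6x_i\Lambda/\delta$. By \eqref{eq:jump}, its jumps are at most $1/\delta$. As $\Lambda\ge2$, inequality \eqref{eq:freedman} gives
\begin{equation}\label{eq:window}
\Prob\Big(\sup_{s\le\sigma}|Z_i^f(s)|\ge x_i\Big)\le2\exp\Big(-\frac{x_i\delta}{12\Lambda+2}\Big)\le2\eta^{1+|i|}\qquad(|i|\le\rho).
\end{equation}
If $\sigma<\infty$, right-continuity gives $|Z_i(\sigma)|\ge x_i$ for one of these finitely many indices. Summing \eqref{eq:window} with $f=\1$ shows that $\Prob(\sigma<\infty)\le6\eta$.

\smallskip\noindent{\it Step 3: removing the average.}
Apply \eqref{eq:window} to the given $f$, with $i=-1$ and $i=0$. With probability at least $1-10\eta$, we have $\sigma=\infty$, and both $Y^f_{-1}$ and $Y^f_0$ are within $2D$ of their means. These means are within $D$ of $M_f(t)$, because $0\le M_f'\le M'$. Finally, $Y_{-1}^f\le S_f(t)\le Y_0^f$.
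\end{proof}

\begin{theorem}\label{thm:iid}
Let $w$ be any probability distribution on the edges of a multigraph. Draw $k\ge1$ independent edges from $w$, and let $\B$ be the partition into the components they form. For $f\in[0,1]^E$, put $X=\sum_ew_ef_eb_\B(e)$. Then, for all $\varepsilon>0$,
$$\Prob\big(|X-\E X|>\varepsilon\big)\le C\exp\Big(-\frac{c\,\varepsilon^2k}{\ell(k)}\Big).$$
\end{theorem}

\begin{proof}
Discard the edges of weight zero and use $w$ as the rates, so that $W=1$. The first $k$ rings form the sample. Let $k^{-1/2}\le\varepsilon\le1$, and put $L=L(2k)$, $\kappa=2L/k$ and $\delta=\varepsilon/\kappa$.

By \eqref{eq:slope} and Lemma~\ref{lem:bundle}, $M'\le\kappa$ on $[k/2,2k]$. Since $\delta\le1/\kappa\le k/44$, Lemma~\ref{lem:tail} applies at $t=k\pm\delta$ with $D=\varepsilon$. There $\Lambda\le2+L\log(4L\sqrt k)$, so $\kappa\Lambda\le C\ell(k)/k$.

By the Chernoff bounds for Poisson variables, the $k$th ring falls in $[k-\delta,k+\delta]$ except with probability at most $2\exp(-\delta^2/(4k))=2\exp(-\varepsilon^2k/(16L^2))$. When it does, $S_f(k-\delta)\le X\le S_f(k+\delta)$. Since $|M_f(k\pm\delta)-M_f(k)|\le\varepsilon$, we obtain
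$$\Prob\big(|X-M_f(k)|>4\varepsilon\big)\le C\exp\big(-c\,\varepsilon^2k/\ell(k)\big).$$
For the other values of $\varepsilon$, this bound is trivial once $C$ is large enough. Integrating it gives $|\E X-M_f(k)|\le C\sqrt{\ell(k)/k}$. We may thus center at $\E X$ after changing the constants.
\end{proof}

The bound involves neither the size of the graph nor the distribution. On a star, it is the missing mass inequality, weakened by the factor $\ell(k)$. The example of linear spans in Section~\ref{sec:prior} shows that the theorem does not extend to all matroids. The proof uses the graph structure in Lemma~\ref{lem:bundle}, where a part is explored through the edges that touch it and each edge touches at most two parts.

\subsection{The baseline of the closure process}

From now on, $G$ is simple and all rates equal $1$, so that $W=m$.

\begin{definition}
Keep each edge independently with probability $p$, and let $\tau_e(p)$ be the probability that the endpoints of $e$ are connected. The polynomial $\sum_e\tau_e(p)$ increases strictly from $0$ to $m$ on $[0,1]$. For $y\in[0,m]$, let $p(y)$ be the point where it equals $y$, and put $\pi_e(y)=\tau_e(p(y))$. The {\it baseline} of a partition $\A$ is
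$$\beta_\A(y)=\sum_eb_\A(e)\,\pi_e(y).$$
\end{definition}

The product approximation \eqref{eq:product} amounts to replacing every $\pi_e(y)$ by $y/m$. The functions $\pi_e$ are nondecreasing and sum to $y$, so $\beta_\A$ is nondecreasing and $1$-Lipschitz.

To follow the process from its start, we need a bound on $M'$ that does not blow up at $t=0$.

\begin{lemma}\label{lem:early}
For all $t>0$, $M'(t)\le17\,L(tm)\,d\,m$.
\end{lemma}

\begin{proof}
Orient $G$ with out-degrees at most $d$, and put $L=L(tm)$. Let $E_t$ be the set of edges whose tail is an endpoint of some edge open at time $t$. Each open edge accounts for at most $2d$ members of $E_t$, so $\E|E_{t/2}|\le dmt$.

Let $\Gamma$ be a bundle of $\B(t)$. The tail of an edge of $\Gamma\setminus E_t$ forms a singleton part, which is one of the two parts joined by $\Gamma$. Hence $|\Gamma\setminus E_t|\le2d$, and
$$\sum_\Gamma|\Gamma|^2\le2\sum_\Gamma|\Gamma\cap E_t|^2+4dm .$$
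Given the set of edges open at time $t$, these edges were open at time $t/2$ independently, each with probability at least $\frac12$. Any two members of $E_t$ thus both belong to $E_{t/2}$ with conditional probability at least $\frac14$. Let $g$ be the indicator of $E_{t/2}$, which is $\F_{t/2}$-measurable. By Lemma~\ref{lem:mart}(i),
$$\E\sum_\Gamma|\Gamma\cap E_t|^2\le4\,\E\ip g{H_{t/2,t}\,g}\le\frac{8L}t\,\E|E_{t/2}|\le8Ldm .$$
Now use \eqref{eq:slope} and $L\ge4$.
\end{proof}

\begin{theorem}\label{thm:main}
For every simple graph $G$, every fixed partition $\A$ and every $x>0$, the closure process satisfies
$$\Prob\Big(\max_{0\le k\le m}\Big|\,|b_\A\cdot b_{\B_k}|-\beta_\A\big(|b_{\B_k}|\big)\Big|>x\Big)\le Cm\exp\Big(-\frac{c\,x^2}{d\,m\,\ell(m)}\Big).$$
\end{theorem}

\begin{proof}
The edges open in uniformly random order, so $\B(t)$ runs through the closure process. At time $t$, they are open independently with probability $1-\exp(-t)$. Hence $M_{b_\A}(t)=\beta_\A(M(t))$. Put
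$$R=\max_{f\in\{\1,\,b_\A\}}\ \sup_{t\ge0}|S_f(t)-M_f(t)| .$$
Since $\beta_\A$ is $1$-Lipschitz, the maximum in the statement is at most $2R$. It is enough to prove that
\begin{equation}\label{eq:R}
\Prob(R>5D)\le20\,m\exp\Big(-\frac{c\,D^2}{d\,m\,\ell(m)}\Big)\qquad(D>0).
\end{equation}
Taking $c\le1$, we may assume that $1\le D\le m$, as the bound is otherwise trivial.

For the integers $0\le j\le(m-1)/D$, define $u_j$ by $M(u_j)=jD$. There are at most $m$ such times. They satisfy $u_j\le\log m$, because $M(\log m)\ge m-1$.

Let $L=L(m^2)$ and $\kappa=17Ldm$. Then $u_j+3m/\kappa\le m$, so Lemma~\ref{lem:early} verifies the hypothesis of Lemma~\ref{lem:tail} at each $u_j$. Moreover $\Lambda\le2+L\log(m\kappa)$, so $\kappa\Lambda\le C\,d\,m\,\ell(m)$. Outside an event whose probability is bounded as in \eqref{eq:R}, we therefore have $|S_f(u_j)-M_f(u_j)|\le3D$ for all $j$ and both choices of $f$.

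Add the time $\infty$ to the list, where $S_f$ and $M_f$ coincide. Between consecutive times of the list, $M_f$ increases by at most $D+1\le2D$. Both $S_f$ and $M_f$ are nondecreasing, so $R\le5D$.
\end{proof}

Put $\Delta=\sqrt{d\,m\,\ell(m)\log m}$. With probability at least $1-m^{-2}$, the error in Theorem~\ref{thm:main} is at most $C\Delta$. Up to logarithmic factors, this is $\sqrt m$ for planar graphs and for bounded degrees, and at most $m^{3/4}$ for every simple graph. In particular, it is always $o(m)$.

Since the theorem holds for all $k$ at once, the rule used to stop the process does not matter. We may fix the number of sampled edges, fix the number of parts, or pick the step with the highest modularity. The same curve is the baseline in each case.

\begin{corollary}\label{cor}
Let $G$ be a simple graph and $\A$ a fixed partition.
\begin{itemize}
\item[(i)] Let $\B$ be selected from $\B_0,\dots,\B_m$ by any rule, which may depend on $\A$ and on the whole process. If $\Prob(|b_\B|=y)\ge\exp(-z)$, then
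$$\Big|\,\E\big[\,|b_\A\cdot b_\B|\;\big|\;|b_\B|=y\,\big]-\beta_\A(y)\Big|\le C\sqrt{d\,m\,\ell(m)\,(z+\log m)} .$$
\item[(ii)] Let $\widehat\beta_\A$ be the piecewise linear function through the points $(|b_{\B_k}|,|b_\A\cdot b_{\B_k}|)$ of one run. It can be computed in time $O(n+m\log m)$. With probability at least $1-m^{-2}$, it satisfies $\sup_y|\widehat\beta_\A(y)-\beta_\A(y)|\le C\Delta$.
\end{itemize}
\end{corollary}

\begin{proof}
\begin{itemize}
\item[(i)] Conditioning multiplies the bound of Theorem~\ref{thm:main} by at most $\exp(z)$. Take the minimum of the resulting bound and $1$, and integrate over $x$.
\item[(ii)] Since $M$ is continuous, the jumps of $S$ are at most $2R$. Every $y\in[0,m]$ is thus within $R$ of some $|b_{\B_k}|$, where the error is at most $2R$. Both functions are nondecreasing and $1$-Lipschitz, so their difference is $1$-Lipschitz. The error is therefore at most $3R$ everywhere, and \eqref{eq:R} applies. The running time is checked in Appendix~\ref{app:alg}.
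\end{itemize}
\end{proof}

Part (i) is the estimate requested in \cite{PT}, for the closure process. Its error is $O(\Delta)$ for every value $y$ of probability at least $m^{-3}$. The other values have total probability $O(m^{-2})$.

\section{Consequences for comparing clusterings}
\label{sec:use}

\subsection{Adjusted graph-aware measures}

Let $\psi$ be the arithmetic mean, the geometric mean, the minimum or the maximum. Substituting the baseline for the product approximation in the measures of \cite{PT} gives
$$APC^*_\psi(\A,\B;G)=\frac{|b_\A\cdot b_\B|-\beta_\A(|b_\B|)}{\psi(|b_\A|,|b_\B|)-\beta_\A(|b_\B|)},$$
where $\A$ is the ground truth. Fix $\gamma>0$. By Theorem~\ref{thm:main}, with probability at least $1-m^{-2}$, every $\B_k$ whose denominator is at least $\gamma m$ has a score of absolute value at most $C\Delta/(\gamma m)$. This tends to $0$ as $m$ grows, uniformly over graphs and ground truths.

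We can also tell when the change of baseline matters. Let $\Phi(y)=\sum_e(\pi_e(y)-y/m)^2$.

\begin{theorem}\label{thm:product}
For every simple graph and every $y\in[0,m]$, with maxima taken over connected partitions,
$$\Phi(y)\le\max_\A\Big(\beta_\A(y)-\frac{|b_\A|y}m\Big)\le\max_\A\Big|\beta_\A(y)-\frac{|b_\A|y}m\Big|\le\frac12\sqrt{m\,\Phi(y)} .$$
\end{theorem}

\begin{proof}
The bias equals $\sum_eb_\A(e)(\pi_e(y)-y/m)$, and the numbers $\pi_e(y)-y/m$ sum to zero. For the upper bound, replace $b_\A(e)$ by $b_\A(e)-\frac12$ and apply Cauchy--Schwarz. For the lower bound, let $\A$ be the partition into components when edges are kept independently with probability $p(y)$. Then $\E\, b_\A(e)=\pi_e(y)$, so the mean bias is $\Phi(y)$.
\end{proof}

Thus the product approximation is within $o(m)$ of the baseline for all ground truths if and only if $\Phi(y)=o(m)$. On forests and on edge-transitive graphs, $\Phi$ vanishes. This accounts for the trees and complete graphs mentioned in \cite{PT}.

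For a graph where the approximation fails, attach a path with $m/2$ edges to a clique with $m/2$ edges. Let $\A$ consist of the clique and of singletons, and let $\B=\B_{m/2}$. With high probability, the clique lies in one part of $\B$, and $(\frac14+o(1))m$ edges of the path are sampled. Then $|b_\B|\sim\frac34m$ and the overlap is $\frac12m$, while \eqref{eq:product} predicts $\frac38m$. The adjusted graph-aware Rand Index of \cite{PT} tends in probability to $\frac12$ on this random partition. The corresponding measure $APC^*_\psi$, with $\psi$ the arithmetic mean, tends to $0$.

\subsection{Lower bounds: graph-aware vs. graph-agnostic measures}

Two questions remain. Could another curve follow the overlap more closely? Does a similar result hold for the measures that count all pairs of vertices? Let $P_\A$ denote the set of pairs of vertices that share a part of $\A$.

\begin{theorem}\label{thm:lower}
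\leavevmode
\begin{itemize}
\item[(i)] Let $G$ consist of two disjoint copies of any $r$-regular simple graph, $r\ge1$. Let $\A$ consist of the components of the first copy and the singletons of the second. For every function $g$,
$$\E\max_k\Big(|b_\A\cdot b_{\B_k}|-g\big(|b_{\B_k}|\big)\Big)^2\ge\frac{r\,m}{4096}\ge\frac{d\,m}{4096}.$$
\item[(ii)] Let $G$ be the path on $1,\dots,n$, with $n$ a multiple of $8$. Let $\A$ consist of $\{1,\dots,n/2\}$ and singletons, and let $\B=\B_{m-1}$. Every function of $|b_\B|$ and of the multiset of part sizes of $\B$ differs from $|P_\A\cap P_\B|$ by at least $3n^2/128$, with probability at least $\frac14$.
\end{itemize}
\end{theorem}

\begin{proof}
\begin{itemize}
\item[(i)] Consider the continuous-time process on one copy, which has $m_0=m/2$ edges and $n_0=2m_0/r$ vertices. An edge can be internal only if a given endpoint meets an open edge, so $M(t)\le rtm_0$. The expected number of parts decreases at rate $m_0-M(t)$, and this rate is nonincreasing. Hence $t(m_0-M(t))\le n_0$, which is a form of the sampling bound of \cite{KKT}.

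It follows that $M(1/(4r))\le m_0/4$ and $M(4/r)\ge m_0/2$. So $M'(t)\ge rm_0/16$ for some $t\ge1/(4r)$. By \eqref{eq:var}, Cauchy--Schwarz and \eqref{eq:slope},
$$\Var S(t)\ge\int_0^t\frac{\big(\E\ip\1{H_{s,t}\1}\big)^2}{m_0}\,ds=\frac{t\,M'(t)^2}{m_0}\ge\frac{rm_0}{1024}.$$
Let $X_1,X_2$ be the numbers of internal edges in the two copies at this time. They are independent and identically distributed. The overlap is $X_1$, and $|b_{\B(t)}|=X_1+X_2$. By symmetry and the triangle inequality,
$$\E\big(X_1-g(X_1+X_2)\big)^2\ge\tfrac14\E(X_1-X_2)^2\ge\frac{rm}{4096}.$$
The partition $\B(t)$ is one of the $\B_k$, and $d\le r$.

\item[(ii)] The partition $\B$ cuts the path after a uniform vertex $i\in\{1,\dots,n-1\}$. For $n/8\le i\le3n/8$, the cuts after $i$ and after $n-i$ give the same part sizes and the same $|b_\B|$. Their values of $|P_\A\cap P_\B|$ differ by $i(n/2-i)\ge3n^2/64$. The function is off by at least half of this amount on one cut from each of these $n/4+1$ pairs.
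\end{itemize}
\end{proof}

Part (i) shows that the scale $\sqrt{dm}$ of Theorem~\ref{thm:main} is optimal, up to logarithmic factors, at every degree. Two cycles give $m^{1/2}$, and two cliques give $m^{3/4}$. Part (ii) adds to the contrast between the two families of measures found in \cite{PT}. Under the closure process, the normalized edge overlap is asymptotically determined by $|b_\B|$ on every graph, whereas the normalized pair overlap can remain random.

\section{Conclusion}

For the closure of uniformly sampled edges, the chance overlap of graph-aware measures follows a deterministic curve on every simple graph. The curve can be estimated in near-linear time, with a worst-case error that is optimal up to logarithmic factors. This rests on concentration inequalities for connectivity that hold on all finite weighted graphs.

We do not know whether the factor $\ell$ can be replaced by a constant. Our baseline also depends on the choice of random model. It does not cover the depth-first search model of \cite{PT}, or the uniform distribution on connected partitions with a given number of internal edges.

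\appendix
\section{Proof of Lemma~\ref{lem:mart}}
\label{app:mart}

\noindent(i) Every property except the bound $L(uW)/(u-s)$ is inherited from $Q_{\B(u)}$. For that bound, condition on $\F_s$ and contract each part of $\B(s)$ to a vertex. This gives a multigraph with the same edges and rates, in which the internal edges have become loops. The rings after time $s$ form a new copy of the process on this multigraph. Its bundles at time $u-s$ are exactly the bundles of $\B(u)$. Lemma~\ref{lem:bundle} therefore gives $\ip f{H_{s,u}f}\le L(uW)\|f\|^2/(u-s)$, for every value of $\B(s)$ and every $f$.

\medskip\noindent(ii) An edge in a bundle $\Gamma$ becomes internal exactly when an edge of $\Gamma$ rings. This happens at rate $\1[\Gamma]=(Q_{\B(u)}\1)(e)$, and internal edges stay internal. The claim is the forward equation of the finite Markov chain $\B(\cdot)$.

\medskip\noindent(iii) This is the standard martingale representation for a finite Markov chain. Let $\varphi(s,\B)$ be the expectation of $S_f(u)$ when the chain starts from $\B$ at time $s$. It is smooth in $s$, and $\E[S_f(u)\mid\F_s]=\varphi(s,\B(s))$. Write $\B\vee e$ for the partition obtained by merging the parts that contain the endpoints of $e$.

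Run the chains started from $\B$ and from $\B\vee e$ with the same rings. If the first ends at $\B'$, the second ends at $\B'\vee e$, and their values of $S_f$ differ by $(Q_{\B'}f)(e)$. Taking expectations,
$$\varphi(s,\B(s)\vee e)-\varphi(s,\B(s))=(H_{s,u}f)(e).$$
This identifies the jumps of $\varphi(s,\B(s))$. Between rings, the backward equation shows that its derivative is $-\sum_ew_e(H_{s,u}f)(e)$. Together, these give the stated formula. The compensated processes $\xi_e(s)-w_es$ are independent martingales with predictable quadratic variations $w_es$, which gives the last assertion. \hfill$\square$

\section{Computing the baseline}
\label{app:alg}

Shuffle the edges. Store the part label of each vertex, and the vertex list and total degree of each part. When a sampled edge joins two distinct parts, scan the adjacency lists of the part with the smaller total degree. Each edge $e$ leading to the other part adds $1$ to $|b_{\B_k}|$ and adds $b_\A(e)$ to the overlap. Then relabel the scanned vertices.

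Whenever a vertex is scanned, the total degree of its part at least doubles. Each adjacency list is thus scanned at most $\log_2(2m)$ times, and the total time is $O(n+m\log m)$.

\end{document}
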